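# The Long-Run Value of a CVaR-LQ Problem with Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider output-feedback control of a stabilizable, observable linear system with positive definite quadratic costs and an uncertain initial state. The noise sources are independent, have zero mean, and are known only through a covariance bound. The objective is the worst-case Conditional Value-at-Risk (CVaR) of the cumulative cost at level $\alpha$. We determine the optimal value per time step, over all causal policies, as the horizon tends to infinity. Time-invariant nonlinear controllers approach this value, whereas the best affine controllers can be worse by the factor $1/\alpha$. The value is given by a semidefinite program if all sources are scalar, or if there are two sources and each enters the next measurement injectively. In general, it is NP-hard to compute for every fixed rational $\alpha<1$.

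**Index Terms:** Stochastic optimal control, output feedback, LMIs, linear systems

## I. Introduction

Linear-quadratic-Gaussian (LQG) control is robust in one useful sense. Suppose that the noise is white and is known only through its mean and a bound on its covariance. If the cost is assessed in expectation, then Gaussian noise is least favorable, and the LQG controller is minimax among all policies. The optimality of affine policies has recently been extended to many other ambiguity sets [1], [2].

An expectation says little about the worst outcomes. Exponential utility [3] is the classical remedy, but it is infinite for some of the heavy-tailed laws that a covariance bound permits. The *Conditional Value-at-Risk* (CVaR) at level $\alpha\in(0,1]$, which averages the worst fraction $\alpha$ of the outcomes [4], remains finite.

Chapman and Lessard [5] posed the problem of minimizing the worst-case CVaR of a cumulative quadratic cost under independent disturbances with bounded covariance. For a fully measured state, they derived a Riccati-like recursion aimed at an upper bound, and they asked about its tightness and about the infinite horizon. Related designs restrict the policy to be affine [6], [7] or adopt the Kalman filter as the estimator [8]. They evaluate risk through a semidefinite program (SDP) that uses only two moments [9]. Robust CVaR estimation over a Wasserstein ball is studied in [10]. To our knowledge, the optimal performance in the problem of [5] has not been determined when the state must be estimated.

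Here, we determine it for long horizons. Under Assumption 1 below, the optimal cost per step converges to
$$
\max_{0\le S\le\Sigma}\Big(V_{\rm lin}(S)+\tfrac1\alpha V_{\rm sh}(\Sigma-S)\Big),
$$
where $\Sigma$ is the covariance bound, $V_{\rm lin}$ is the LQG cost, and $V_{\rm sh}$ is the value of a game against a single shock at an unknown time (Theorem 1). Gaussian noise is hard to filter, but its cost averages out and receives no risk premium. Rare shocks receive the weight $1/\alpha$, but a nonlinear filter can remove their effect on the estimate in finitely many steps. Independence forces the adversary to divide its covariance between the two.

Affine policies and two-moment relaxations miss this effect, and they can lose the entire factor $1/\alpha$ (Theorem 2). We give exact SDPs for two classes of systems (Theorem 3). We also show that the value becomes NP-hard to compute once the model of [5] is given partial measurements (Theorem 4).

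Filters that treat large residuals separately have a long history [11]–[13], and the principle that one big jump drives a heavy-tailed deviation is classical [14]. Our contribution is an exact minimax theorem, with no assumption on the shape of the noise law, in which these structures emerge as the solution.

## II. A CVaR-LQ Problem with Output Feedback

### A. Notation

Inequalities between symmetric matrices are in the semidefinite order. We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the $i$th unit vector, $M^\dagger$ for the pseudoinverse, and $\mathbb E(Z;\mathcal A):=\mathbb E(Z1_{\mathcal A})$. The letter $\kappa$ denotes a finite constant, independent of the horizon, that may change between occurrences.

### B. Linear-Quadratic System Model

For $t=0,\dots,N-1$, consider
$$
X_{t+1}=AX_t+BU_t+DW_t,\qquad Y_{t+1}=CX_{t+1}+FW_t, \tag{1}
$$
where $X_t\in\mathbb R^n$, $U_t\in\mathbb R^m$, $Y_t\in\mathbb R^q$, and $W_t\in\mathbb R^d$. The coordinates of $\mathbb R^d$ are split into $p$ blocks, called *sources*, and "block diagonal" refers to this splitting. We write $W_t=\sum_{i=1}^pW_t^i$, where $W_t^i$ is supported on block $i$. In the usual LQG model, the sources are the process noise and the sensor noise. The model of [5] has $p=1$, $C=D=I$, and $F=0$.

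**Definition 1 (Disturbance Strategies $\Gamma$).** Fix $x\in\mathbb R^n$, $\Sigma_0\ge0$, and a block-diagonal $\Sigma\ge0$. A strategy $\gamma\in\Gamma$ is a law under which $X_0$ and all the $W_t^i$ are mutually independent, $X_0$ has mean $x$ and covariance at most $\Sigma_0$, and each $W_t$ has mean zero and covariance at most $\Sigma$. The law of $W_t$ may depend on $t$.

**Definition 2 (Control Policies $\Pi$).** Under a policy $\pi\in\Pi$, each $U_t$ is a Borel function of $Y_1,\dots,Y_t$ and of a random seed that is independent of $X_0$ and the noise.

With $c(x,u):=x^TQx+u^TRu$, the cumulative cost is $Z:=X_N^TQ_fX_N+\sum_{t<N}c(X_t,U_t)$. The following assumption is in force throughout.

**Assumption 1.** The matrices $Q,R,Q_f,\Sigma_0$ are positive definite, and $(A,B)$ is stabilizable. The pair $(A,C)$ is observable or, more generally, all of its unobservable modes are zero.

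### C. Risk-Averse Optimal Control Problem

Let $\mathrm{CVaR}_\alpha(Z):=\inf_{s\in\mathbb R}\big(s+\frac1\alpha\mathbb E\max(Z-s,0)\big)$. The problem of interest is
$$
J^*_{\alpha,N}:=\inf_{\pi\in\Pi}\ \sup_{\gamma\in\Gamma}\ \mathrm{CVaR}^{\pi,\gamma}_\alpha(Z). \tag{2}
$$
CVaR is monotone and subadditive, and $\mathbb EZ\le\mathrm{CVaR}_\alpha(Z)\le\mathbb E|Z|/\alpha$. It dominates $\mathbb E(\theta Z)$ for every random $\theta\in[0,1/\alpha]$ with mean one. Hence, if $\mathbb P(\mathcal A)<\alpha$, then
$$
\mathrm{CVaR}_\alpha(Z)\ge\tfrac1\alpha\mathbb E(Z;\mathcal A)+\big(1-\tfrac1\alpha\mathbb P(\mathcal A)\big)\,\mathbb E(Z\mid\mathcal A^c). \tag{3}
$$

### D. Reduction to Filtering

Let $P$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,R)$, and define
$$
H:=R+B^TPB,\qquad K:=-H^{-1}B^TPA,\qquad M_0:=D^TPD.
$$
All unobservable modes of $(A,CA)$ are zero, so we may fix $G$ such that $\bar A:=A-GCA$ is nilpotent. Set $\bar F:=CD+F$ and $\bar D:=D-G\bar F$. We use the deadbeat observer
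$$
r_{t+1}:=Y_{t+1}-C(A\tilde X_t+BU_t),\qquad \tilde X_{t+1}:=A\tilde X_t+BU_t+Gr_{t+1},\qquad\tilde X_0:=x.
$$
The error $e_t:=X_t-\tilde X_t$ and the residual $r_t$ do not depend on the policy:
$$
e_{t+1}=\bar Ae_t+\bar DW_t,\qquad r_{t+1}=CAe_t+\bar FW_t. \tag{4}
$$
This is a version of the standard purified-output construction; see, e.g., [1].

Define the *history* $\mathbf r_t:=(r_t,\dots,r_1,0,\dots)$, the *target* $z_t:=H^{1/2}Ke_t$, and the *estimate* $\hat z_t:=H^{1/2}(U_t-K\tilde X_t)$. By induction on $t$, choosing a policy is the same as choosing each $\hat z_t$ as a Borel function of $\mathbf r_t$ and the seed. Completing squares gives, for $j\le N$,
$$
\sum_{t<j}c(X_t,U_t)=\hat Z_j+X_0^TPX_0-X_j^TPX_j+\mathcal M_j,\qquad \hat Z_j:=\sum_{t<j}\big(W_t^TM_0W_t+|z_t-\hat z_t|^2\big). \tag{5}
$$
Here $\mathcal M_j:=2\sum_{t<j}W_t^TD^TP(AX_t+BU_t)$. If $\mathbb EZ<\infty$, its terms are orthogonal, and $\mathbb E\mathcal M_j^2\le\kappa\,\mathbb EZ$.

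A disturbance $W_{t-1-k}=\xi$ contributes $a_k\xi$ to $z_t$ and $h_k\xi$ to $\mathbf r_t$, where
$$
a_k:=H^{1/2}K\bar A^k\bar D,\qquad h_k\xi:=(b_k\xi,\dots,b_0\xi,0,\dots),
$$
with $b_0:=\bar F$ and $b_k:=CA\bar A^{k-1}\bar D$ for $k\ge1$. We have $a_k=0$ for $k\ge n$ and $b_k=0$ for $k>n$.

## III. Long-Run Value of the CVaR-LQ Problem

A *shock* is a vector $\xi\in\mathbb R^d$ supported on one source. Let $\mathbb S$ be the compact set of unit shocks. For a finite measure $\mu$ on $\mathbb S$, the matrix $\Sigma_\mu:=\int\xi\xi^T\,d\mu$ is block diagonal. By "mass $\theta$ at $\xi$," for a nonzero shock $\xi$, we mean mass $\theta|\xi|^2$ at $\xi/|\xi|$.

A *filter with memory $\ell$* is a Borel map $\phi$ from histories to $\mathbb R^m$ that depends only on the first $\ell$ entries and satisfies $\phi(0)=0$. Define
$$
\mathcal E_\phi(\xi):=\xi^TM_0\xi+\sum_{k\ge0}|a_k\xi-\phi(h_k\xi)|^2. \tag{6}
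$$
By (5), this is the total cost of the policy $\hat z_t=\phi(\mathbf r_t)$ when the system starts at rest and is hit once by $\xi$.

**Definition 3 (Linear Value and Shock Value).** Let $\mathcal L$ be the set of linear filters with finite memory. For $\Lambda\in\mathcal L$, write $\mathcal E_\Lambda(\xi)=\xi^TM_\Lambda\xi$. Let $\Phi$ be the set of filters with memory $2n$ that are *homogeneous*, meaning $\phi(\theta y)=\theta\phi(y)$ for $\theta>0$. For a block-diagonal $S\ge0$, define
$$
V_{\rm lin}(S):=\inf_{\Lambda\in\mathcal L}\mathrm{tr}(SM_\Lambda),\qquad V_{\rm sh}(S):=\sup_{\Sigma_\mu\le S}v(\mu),\qquad v(\mu):=\inf_{\phi\in\Phi}\int\mathcal E_\phi\,d\mu.
$$

Thus, $V_{\rm lin}(S)$ is the steady-state LQG cost for the covariance $S$. The function $v$ is concave and invariant under $\xi\mapsto-\xi$, so symmetrizing $\mu$ does not decrease it.

**Definition 4 (Certificate).** A certificate is a triple $(M,\Lambda,\phi)$, where $M$ is symmetric and block diagonal, $\Lambda\in\mathcal L$, and $\phi\in\Phi$ is Lipschitz, such that
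$$
\mathcal E_\Lambda(\xi)\le\xi^TM\xi\quad\text{and}\quad\tfrac1\alpha\mathcal E_\phi(\xi)\le\xi^TM\xi\qquad\forall\xi\in\mathbb S. \tag{7}
$$

**Theorem 1 (Long-Run Value).** *Under Assumption 1, for every $\alpha\in(0,1]$,*
$$
\lim_{N\to\infty}\frac{J^*_{\alpha,N}}N=\bar J_\alpha:=\max_{0\le S\le\Sigma}\Big(V_{\rm lin}(S)+\tfrac1\alpha V_{\rm sh}(\Sigma-S)\Big)=\inf_{(M,\Lambda,\phi)}\mathrm{tr}(\Sigma M), \tag{8}
$$
*where $S$ is block diagonal and the infimum is over certificates. Moreover:*

1. *For every $\varepsilon>0$, there is one time-invariant, finite-dimensional, Lipschitz controller $\pi$ that keeps $\mathbb E|X_t|^2$ bounded and satisfies $\limsup_N\frac1N\sup_\gamma\mathrm{CVaR}_\alpha^{\pi,\gamma}(Z)\le\bar J_\alpha+\varepsilon$.*
2. *There are $\gamma_N\in\Gamma$, under which the $W_t$ are identically distributed sums of Gaussian noise and rare shocks, such that $\liminf_N\frac1N\inf_\pi\mathrm{CVaR}_\alpha^{\pi,\gamma_N}(Z)\ge\bar J_\alpha$.*

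We begin with two supporting results. Section IV constructs the controller, and Section V constructs $\gamma_N$ and completes the proof.

**Lemma 1 (Resetting a Filter).** *For every homogeneous filter $\phi$, there is a $\phi^\circ\in\Phi$ such that, for all $\xi$,*
$$
\mathcal E_{\phi^\circ}(\xi)\le\xi^TM_0\xi+\sum_{k<2n}|a_k\xi-\phi(h_k\xi)|^2.
$$
*In particular, $v(\mu)$ is unchanged if the sum in (6) is restricted to $k<2n$.*

*Proof.* Set $\phi^\circ(y):=0$ if the first $n$ entries of $y$ vanish. Otherwise, apply $\phi$ to the first $2n$ entries of $y$, padded with zeros. For $k<n$, the two filters agree at $h_k\xi$. For $n\le k<2n$, the target $a_k\xi$ is zero, so the change cannot increase the error. For $k\ge2n$, the target and the first $n$ entries of $h_k\xi$ vanish, so the error is zero. ∎

**Lemma 2 (Duality).** *The maximum in (8) is attained and equals the infimum. Their common value is $V_{\rm lin}(S)+\frac1\alpha v(\mu)$ for some block-diagonal $S\ge0$ and symmetric $\mu$ with $S+\Sigma_\mu=\Sigma$.*

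*Proof.* Every certificate has $M\ge0$. If $S\ge0$ is block diagonal and $S+\Sigma_\mu\le\Sigma$, then (7) gives
$$
V_{\rm lin}(S)+\tfrac1\alpha v(\mu)\le\mathrm{tr}(SM)+\mathrm{tr}(\Sigma_\mu M)\le\mathrm{tr}(\Sigma M). \tag{9}
$$

For the converse, we use Lagrange duality [15, Sec. 8.6, Th. 1]: a convex program with a finite value, whose constraint takes values in an ordered normed space and holds strictly at some point, has no duality gap, and its dual is attained. The constraints (7) are convex in $(M,\Lambda,\phi)$, take values in the continuous functions on $\mathbb S$, and hold strictly for large $M$. Hence, there are finite measures $\sigma,\mu$ on $\mathbb S$ such that the infimum in (8) equals
$$
\inf_{M,\Lambda,\phi}\Big(\mathrm{tr}\big((\Sigma-\Sigma_\sigma-\Sigma_\mu)M\big)+\mathrm{tr}(\Sigma_\sigma M_\Lambda)+\tfrac1\alpha\int\mathcal E_\phi\,d\mu\Big),
$$
where (7) is no longer imposed. Finiteness forces $\Sigma_\sigma+\Sigma_\mu=\Sigma$. Put $S:=\Sigma_\sigma$.

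It remains to check that Lipschitz filters suffice in the definition of $v(\mu)$. Truncate histories to $2n$ entries. Let $\nu$ be the sum over $k$ of the images of $|h_k\xi|^2\mu(d\xi)$ under $\xi\mapsto h_k\xi/|h_k\xi|$. This is a finite measure on a sphere. The integral $\int\mathcal E_\phi\,d\mu$ is finite exactly when the restriction of $\phi$ to this sphere lies in $L^2(\nu)$, and it is continuous on that space. Lipschitz functions are dense in $L^2(\nu)$, and their homogeneous extensions are Lipschitz.

Therefore, the infimum in (8) equals $V_{\rm lin}(S)+\frac1\alpha v(\mu)$. By (9), this remains true after symmetrizing $\mu$. ∎

## IV. Analysis of a Nonlinear Controller

Fix a certificate $(M,\Lambda,\phi)$ and a common memory $\ell$ for its two filters. In this section, histories are truncated to $\ell$ entries. For a threshold $\rho\ge3$, define
$$
\chi(s):=\min\Big(1,\max\Big(0,\frac{\log s}{\log\rho}-1\Big)\Big),\qquad\psi(y):=\big(1-\chi(|y|)\big)\Lambda(y)+\chi(|y|)\phi(y),
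$$
with $\chi(0):=0$. The controller is
$$
U_t=K\tilde X_t+H^{-1/2}\psi(\mathbf r_t). \tag{10}
$$
It uses the linear filter when $|\mathbf r_t|\le\rho$ and the shock filter when $|\mathbf r_t|\ge\rho^2$.

**Lemma 3 (Upper Bound).** *There is a $\kappa$, independent of $N$, $\rho$, and $\gamma\in\Gamma$, such that (10) gives $\mathbb E|X_t|^2\le\kappa$ and*
$$
\mathrm{CVaR}_\alpha(Z)\le N\,\mathrm{tr}(\Sigma M)+\frac\kappa\alpha\Big(\frac N{\log\rho}+\rho^2\sqrt N\Big).
$$

*Proof.* We have $|\chi'(s)|\le1/(s\log\rho)$ and $|\phi(y)-\Lambda(y)|\le\kappa|y|$. So, $\psi$ is Lipschitz uniformly in $\rho$. By (4), $z_t$ and $\hat z_t$ have bounded second moments. The same holds for $X_t$ and $U_t$, since $U_t=KX_t+H^{-1/2}(\hat z_t-z_t)$ and $A+BK$ is stable. Thus, $\mathbb EZ\le\kappa N$, and (5) gives
$$
\mathbb E|Z-\hat Z_N|\le\kappa\sqrt N. \tag{11}
$$

*Step 1: one shock.* Let $\xi$ be a shock, and suppose that $y:=h_k\xi\ne0$. Since $|y|\le\kappa|\xi|$ and $s|\log s|$ is bounded on $(0,\kappa]$,
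$$
\big|\chi(|y|)-\chi(|\xi|)\big|\,|y|\le\frac{|y|}{\log\rho}\Big|\log\frac{|y|}{|\xi|}\Big|\le\frac{\kappa|\xi|}{\log\rho}.
$$
Hence, $\psi(y)$ is within $\kappa|\xi|/\log\rho$ of $(1-\chi(|\xi|))\Lambda(y)+\chi(|\xi|)\phi(y)$. These weights do not depend on $k$, and only the lags $k<\ell+n$ contribute to (6). Convexity and (7) give
$$
\mathcal E_\psi(\xi)\le\big(1_{\{|\xi|\le\rho^2\}}+\alpha1_{\{|\xi|>\rho^2\}}\big)\,\xi^TM\xi+\frac{\kappa|\xi|^2}{\log\rho}. \tag{12}
$$

*Step 2: the cost is nearly a sum over shocks.* For $t\ge\ell+n$, we have $z_t-\hat z_t=g(\mathbf w)$. Here $\mathbf w=(w_\iota)$ collects the independent vectors $W^i_{t-1-k}$, indexed by $\iota=(i,k)$ with $k<\ell+n$, and
$$
g(\mathbf w):=\sum_{i,k}a_kw_{i,k}-\psi\Big(\sum_{i,k}h_kw_{i,k}\Big).
$$
Let $g_0$ be the same map with $\Lambda$ in place of $\psi$. Write $g(w_\iota)$ and $g_0(w_\iota)$ when all other arguments are set to zero, and define
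$$
\mathcal D:=|g(\mathbf w)|^2-\sum_\iota|g(w_\iota)|^2-\sum_{\iota\ne\iota'}g_0(w_\iota)^Tg_0(w_{\iota'}).
$$
If $|\mathbf w|\le\rho/\kappa$, then $g$ agrees with the linear map $g_0$ at all these arguments, so $\mathcal D=0$.

In general, let $w_*$ be the largest of the $w_\iota$. Since $g$ is Lipschitz and $g(0)=0$,
$$
\big||g(\mathbf w)|^2-|g(w_*)|^2\big|\le\kappa|w_*|\sum_{\iota\ne*}|w_\iota|,\qquad|g(w_\iota)|^2\le\kappa|w_*||w_\iota|\quad(\iota\ne*).
$$
Therefore, $|\mathcal D|\le\kappa1_{\{|\mathbf w|>\rho/\kappa\}}\sum_{\iota\ne\iota'}|w_\iota||w_{\iota'}|$. By independence, each product $|w_\iota||w_{\iota'}|$ has a bounded second moment. The Cauchy–Schwarz and Chebyshev inequalities now give $\mathbb E|\mathcal D|\le\kappa/\rho$.

The cross terms in $g_0$ have mean zero and bounded variance, and they are independent at times more than $\ell+n$ apart. So, their sum over $t$ has $L^1$ norm at most $\kappa\sqrt N$. The same holds for the cross terms between sources in $W_t^TM_0W_t$. The times $t<\ell+n$ contribute a bounded expectation. Together with (11), this yields
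$$
Z\le\sum_{t<N}\sum_i\mathcal E_\psi(W_t^i)+\mathcal R,\qquad\mathbb E|\mathcal R|\le\kappa\big(N/\rho+\sqrt N\big). \tag{13}
$$

*Step 3: small shocks average out.* Split $\sum_{t,i}(W_t^i)^TMW_t^i=Z'+Z''$, where $Z'$ contains the terms with $|W_t^i|\le\rho^2$. By (12) and (13),
$$
Z\le\mathbb EZ'+(Z'-\mathbb EZ')+\alpha Z''+\mathcal R',\qquad\mathbb E|\mathcal R'|\le\kappa\big(N/\log\rho+\sqrt N\big).
$$
The terms of $Z'$ are independent and at most $\kappa\rho^2$, so $\mathbb E|Z'-\mathbb EZ'|\le\kappa\rho^2\sqrt N$. We conclude that
$$
\mathrm{CVaR}_\alpha(Z)\le\mathbb EZ'+\mathbb EZ''+\tfrac1\alpha\big(\mathbb E|Z'-\mathbb EZ'|+\mathbb E|\mathcal R'|\big).
$$
Finally, $\mathbb EZ'+\mathbb EZ''\le N\,\mathrm{tr}(\Sigma M)$. ∎

## V. A Matching Lower Bound

The next fact is standard for nonsingular Kalman filtering problems. We include a proof because the maximizer $S$ in (8) may be singular.

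**Lemma 4 (Gaussian Noise).** *Let $X_0\sim\mathcal N(x,\Sigma_0)$ and $W_t\sim\mathcal N(0,S)$ be independent. Then $\inf_\pi\mathbb E\hat Z_N\ge NV_{\rm lin}(S)-o(N)$.*

*Proof.* Put $f_*:=V_{\rm lin}(S)-\mathrm{tr}(M_0S)$. It suffices to show that $\liminf_t\inf_\pi\mathbb E|z_t-\hat z_t|^2\ge f_*$.

The best estimate at time $t$ is given by a linear filter $\Lambda$ with memory $t$. Its mean-square error has the form $f(\Lambda)+\mathrm{tr}(O_\Lambda\Sigma_0O_\Lambda^T)$. Here, the convex function $f$ is the contribution of the noise, and the coefficient $O_\Lambda$ of $e_0$ is affine in $\Lambda$. Let $\Sigma_e$ be the stationary covariance of $e_t$. Starting (4) in stationarity shows that
$$
f(\Lambda)+\mathrm{tr}(O_\Lambda\Sigma_eO_\Lambda^T)=\mathrm{tr}\big(S(M_\Lambda-M_0)\big)\ge f_*. \tag{14}
$$

Choose $\theta\in(0,1]$ with $\theta\Sigma_e\le\Sigma_0$. Let $\Lambda'\in\mathcal L$ be $\varepsilon$-optimal for $V_{\rm lin}(S)$. For all large $t$, we have $O_{\Lambda'}=0$ and $f(\Lambda')\le f_*+\varepsilon$. Applying (14) to $(1-\theta)\Lambda'+\theta\Lambda$ gives
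$$
f_*\le(1-\theta)(f_*+\varepsilon)+\theta f(\Lambda)+\theta^2\,\mathrm{tr}(O_\Lambda\Sigma_eO_\Lambda^T).
$$
Hence, $f(\Lambda)+\mathrm{tr}(O_\Lambda\Sigma_0O_\Lambda^T)\ge f_*-\varepsilon/\theta$, and $\varepsilon$ is arbitrary. ∎

**Lemma 5 (Gaussian Noise plus Rare Shocks).** *Let $S\ge0$ be block diagonal, let $\mu$ be symmetric, and suppose that $S+\Sigma_\mu\le\Sigma$. There are $\gamma_N\in\Gamma$, which are Gaussian if $\mu=0$, such that*
$$
\inf_\pi\mathrm{CVaR}_\alpha^{\pi,\gamma_N}(Z)\ge N\big(V_{\rm lin}(S)+\tfrac1\alpha v(\mu)\big)-o(N).
$$

*Proof. Step 1: the noise law.* We rescale the shocks so that the size of the first nonzero residual carries no information. Let $\lambda(\xi)$ be the norm of the first nonzero vector among $b_0\xi,\dots,b_n\xi$, and put $\lambda(\xi):=1$ if there is none. Let $\tilde\mu$ be the image of $\lambda(\xi)^2\mu(d\xi)$ under $\xi\mapsto\xi/\lambda(\xi)$. This measure is finite and symmetric, and its second moment is $\Sigma_\mu$.

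Let $\delta:=N^{-2}$, with $N$ large. Under $\gamma_N$, take $X_0\sim\mathcal N(x,\Sigma_0)$ and $W_t=W_t'+W_t''$, where $W_t'\sim\mathcal N(0,S)$. Independently for each $t$ and $i$, block $i$ of $W_t''$ equals $\delta^{-1/2}\zeta$ with probability $\delta\tilde\mu(d\zeta)$, for $\zeta$ in source $i$, and it equals zero otherwise. Then $\gamma_N\in\Gamma$. The event $\mathcal A$ that some $W_t''$ is nonzero has probability $O(1/N)$.

*Step 2: the boundary terms.* Since $\mathrm{CVaR}_\alpha(Z)\ge\mathbb EZ$, we need only consider policies with $\mathbb EZ\le\kappa N$. Put $N':=N-\lceil\sqrt N\rceil$. Because $Q>0$, some $j\in\{N',\dots,N-1\}$ satisfies $\mathbb E|X_j|^2\le\kappa\sqrt N$. Using (5) for this $j$, we obtain
$$
Z\ge\hat Z_{N'}-\mathcal R,\qquad\mathbb E|\mathcal R|\le\kappa\sqrt N. \tag{15}
$$

*Step 3: the cost on $\mathcal A$.* Fix $t\ge2n$, and condition on $X_0$, the seed, and all the $W_s'$. Let $z'$ and $\mathbf r'$ be the values of $z_t$ and $\mathbf r_t$ in the absence of shocks, and set
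$$
\tilde\phi(y):=\delta^{1/2}\big(\hat z_t(\mathbf r'+\delta^{-1/2}y)-z'\big).
$$
Consider the disjoint events that exactly one shock occurs, and that it occurs at time $t-1-k$ with $k<2n$. They show that the conditional expectation of $|z_t-\hat z_t|^21_{\mathcal A}$ is at least
$$
\mathbb P(\mathcal A^c)\sum_{k<2n}\int|a_k\zeta-\tilde\phi(h_k\zeta)|^2\,\tilde\mu(d\zeta). \tag{16}
$$
The sets $\{h_k\zeta=0\}$ are symmetric, so replacing $\tilde\phi(0)$ by zero does not increase (16).

For a nonzero history $y$ with $2n$ entries, let $\lambda(y)$ be the norm of its oldest nonzero entry. Define $\phi(y):=\lambda(y)\tilde\phi(y/\lambda(y))$ and $\phi(0):=0$. Then $\phi\in\Phi$. Also, $\lambda(h_k\xi)=\lambda(\xi)$ whenever $k<2n$ and $h_k\xi\ne0$. Thus, the sum in (16) is at least
$$
\sum_{k<2n}\int|a_k\xi-\phi(h_k\xi)|^2\,\mu(d\xi)\ge v(\mu)-\mathrm{tr}(M_0\Sigma_\mu),
$$
where the inequality follows from Lemma 1. Conditioning on the shocks and using Jensen's inequality gives $\mathbb E(W_t^TM_0W_t;\mathcal A)\ge\mathrm{tr}(M_0\Sigma_\mu)$. Summing over $t$, we find that, uniformly in the policy,
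$$
\mathbb E(\hat Z_{N'};\mathcal A)\ge Nv(\mu)-o(N). \tag{17}
$$

By Lemma 4, $\mathbb E(\hat Z_{N'}\mid\mathcal A^c)\ge NV_{\rm lin}(S)-o(N)$. The result follows from (3), applied to $\hat Z_{N'}$, together with (15) and (17). ∎

*Proof of Theorem 1.* Lemma 2 equates the two formulas for $\bar J_\alpha$. Statement 1 follows from Lemma 3, with a nearly optimal certificate and a large fixed $\rho$. Statement 2 follows from Lemma 5, applied to the pair $(S,\mu)$ from Lemma 2. The two statements give the limit. ∎

**Remark 1 (Relation to State Feedback).** If $C=D=I$ and $F=0$, then $G=I$ gives $a_k=0$, and $\bar J_\alpha=\mathrm{tr}(P\Sigma)/\alpha$. Lemma 4, which is the only place where $\Sigma_0>0$ is used, is then trivial. So, the conclusion also covers the known initial state of [5]. Thus, LQR is optimal in the long run, as it is among linear controllers for the stationary criterion of [6]. The matrices in the recursion of [5], which has a parameter $L>0$, dominate the LQR Riccati iterates. The bound proposed there therefore exceeds the optimal rate by at least $\mathrm{tr}(\Sigma L)/\alpha$.

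**Remark 2 (Exchanging the Supremum and the Infimum).** The first step in [5] bounds (2) by $\inf_{\pi,s}(s+\Psi/\alpha)$, where $\Psi:=\sup_\gamma\mathbb E\max(Z-s,0)$. With output feedback, this step can be lossy. We may restrict attention to $s+\Psi/\alpha\le\kappa N$, so that $s\le\kappa N$ and $\mathbb EZ\le\kappa N$. Gaussian noise gives $s+\Psi\ge NV_{\rm lin}(\Sigma)-o(N)$. Also, (15) and (17) with $S=0$ give $\Psi\ge NV_{\rm sh}(\Sigma)-o(N)$. The rate of the exchanged problem is therefore at least $V_{\rm lin}(\Sigma)+(\frac1\alpha-1)V_{\rm sh}(\Sigma)$, which can exceed $\bar J_\alpha$ (Section VII).

## VI. Scalable Bounds and Formulas

We first compare $\bar J_\alpha$ with linear designs and derive an upper bound that needs only standard Riccati and Lyapunov computations.

**Theorem 2 (Affine Policies and a Scalable Bound).** *Let Assumption 1 hold.*

1. *If (2) is restricted to affine policies, its optimal rate is $V_{\rm lin}(\Sigma)/\alpha$. This is also the optimal rate over all policies if "independent" is weakened to "uncorrelated" in Definition 1.*
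2. *We have $\bar J_\alpha\ge V_{\rm lin}(\Sigma)$. For each $\alpha\in(0,1)$, there is a scalar plant for which equality holds with a positive value.*
3. *Let $A':=A-G'CA$ be stable, and put $T_k:=H^{1/2}K(A')^k(D-G'\bar F)$. Then*
$$
\bar J_\alpha\le\frac1\alpha\Big(\mathrm{tr}(M_0\Sigma)+\sum_{k<2n}\mathrm{tr}(T_k\Sigma T_k^T)\Big)+\sum_{k\ge2n}\mathrm{tr}(T_k\Sigma T_k^T). \tag{18}
$$

In particular, suppose that $G'$ is a stabilizing steady-state Kalman gain and that the last sum in (18) is nonzero. Then affine policies are strictly suboptimal for every $\alpha<1$.

*Proof.* 1) The policy $\hat z_t=\Lambda(\mathbf r_t)$ satisfies $\mathrm{CVaR}_\alpha(Z)\le\mathbb EZ/\alpha\le(N\,\mathrm{tr}(\Sigma M_\Lambda)+\kappa)/\alpha$, even for uncorrelated noise. This gives both upper bounds. For the lower bounds, we use Lemma 5 with $\mu=0$ at level one: Gaussian noise of any block-diagonal covariance $S$ forces $\mathbb EZ\ge NV_{\rm lin}(S)-o(N)$.

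Fix an affine policy. Start from Gaussian variables with covariances $\Sigma_0$ and $\Sigma$. Multiply $X_0-x$ and each $W_t^i$ by independent Bernoulli$(\delta)$ variables divided by $\sqrt\delta$, where $(Np+1)\delta<\alpha$. Let $\mathcal A$ be the event that one of the results is nonzero, and let $Z^0$ be the deterministic cost on $\mathcal A^c$. By (3), $\alpha\,\mathrm{CVaR}_\alpha(Z)\ge\mathbb EZ-Z^0$. Since $Z$ is quadratic in the random variables, $\mathbb EZ-Z^0$ is the Gaussian expected cost of the linear part of the policy with $x=0$. This is at least $NV_{\rm lin}(\Sigma)-o(N)$.

For uncorrelated noise, let the whole noise sequence be Gaussian with covariance $\Sigma/\alpha$ on an independent event of probability $\alpha$, and zero otherwise. The CVaR is at least the conditional mean on that event, which is at least $NV_{\rm lin}(\Sigma)/\alpha-o(N)$ for every policy.

2) Take $S=\Sigma$ in (8). Section VII gives the examples.

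3) Let $\hat X_t$ be the state of the observer with gain $G'$. The difference $\hat e_t:=\hat X_t-\tilde X_t$ satisfies $\hat e_{t+1}=A'\hat e_t+(G'-G)r_{t+1}$. So, $H^{1/2}K\hat e_t$ is a stable linear function of the residuals, and its error response is $T_k$. Truncating its memory and applying Lemma 1, we get
$$
V_{\rm lin}(S)\le\mathrm{tr}(M_0S)+\sum_{k\ge0}\mathrm{tr}(T_kST_k^T),\qquad V_{\rm sh}(S)\le\mathrm{tr}(M_0S)+\sum_{k<2n}\mathrm{tr}(T_kST_k^T).
$$
Substitution into (8) gives (18). ∎

Next, we identify two classes for which $\bar J_\alpha$ itself is scalable. The first permits any plant satisfying Assumption 1. The second includes noisy measurement of the full state with vector-valued process and sensor noise.

**Theorem 3 (Exact SDPs).** *Under Assumption 1, $V_{\rm lin}(S)-\mathrm{tr}(M_0S)$ is the maximum of $\mathrm{tr}(K^THK\,\Xi)$ over $\Xi\ge0$ such that*
$$
\begin{bmatrix}A&D\\CA&\bar F\end{bmatrix}\begin{bmatrix}\Xi&0\\0&S\end{bmatrix}\begin{bmatrix}A&D\\CA&\bar F\end{bmatrix}^T\ge\begin{bmatrix}\Xi&0\\0&0\end{bmatrix}. \tag{19}
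$$

*(a) Suppose that all sources are scalar. Group the pairs $(i,k)$ with $k<2n$ and $h_k\mathbf e_i\ne0$ into classes $\mathcal C$ according to the line spanned by $h_k\mathbf e_i$, and write $h_k\mathbf e_i=\theta_{ik}y_{\mathcal C}$. For $S=\mathrm{diag}(\sigma_i)$, with $0/0:=0$,*
$$
V_{\rm sh}(S)=\mathrm{tr}(M_0S)+\sum_k\mathrm{tr}(a_kSa_k^T)-\sum_{\mathcal C}\frac{\big|\sum_{(i,k)\in\mathcal C}\sigma_i\theta_{ik}a_k\mathbf e_i\big|^2}{\sum_{(i,k)\in\mathcal C}\sigma_i\theta_{ik}^2}. \tag{20}
$$

*(b) Suppose that $p=2$ and that $\bar F$ is injective on each source. Then*
$$
V_{\rm sh}(S)=\mathrm{tr}(M_0S)+\max\sum_{k<n}\sum_{j\le k}\mathrm{tr}(a_j\Xi_ka_j^T), \tag{21}
$$
*where the maximum is over symmetric $\Xi_k$ and block-diagonal $S_k$ with $0\le\Xi_k\le S_k$, $h_k\Xi_k=0$, and $\sum_kS_k\le S$.*

*In both cases, the maximization in (8) is an SDP whose size is polynomial in the dimensions.*

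*Proof.* Let $\mathrm{Ric}(\Xi)$ be the conditional covariance of $Ae+DW$ given $CAe+\bar FW$, for independent $e\sim\mathcal N(0,\Xi)$ and $W\sim\mathcal N(0,S)$. By a Schur complement, (19) says that $\Xi\le\mathrm{Ric}(\Xi)$. The map $\mathrm{Ric}$ is monotone, so $\Xi\le\mathrm{Ric}^t(\Xi)$. The latter matrix is the conditional covariance of $e_t$ given $\mathbf r_t$ when $e_0\sim\mathcal N(0,\Xi)$. Taking $t$ large gives $\mathrm{tr}(K^THK\,\Xi)\le\mathrm{tr}(S(M_\Lambda-M_0))$ for every $\Lambda\in\mathcal L$. Conversely, in the stationary Gaussian model, the covariance of $e_t$ given all residuals up to time $t$ is a fixed point of $\mathrm{Ric}$. It attains the infimum over $\Lambda$, since projections onto finite pasts converge in $L^2$.

(a) By monotonicity and symmetrization, an optimal $\mu$ puts mass $\sigma_i/2$ at each of $\pm\mathbf e_i$. By convexity, we may take $\phi$ odd, so that it is linear on each line. By Lemma 1, the minimization separates into one least-squares problem for each $\phi(y_{\mathcal C})$. Solving these gives (20). Each quotient in (20) has an LMI epigraph.

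(b) We first prove "$\le$" in (21). For $j<2n$, the history $h_j\xi$ of a nonzero shock reveals its age $j$ and its first residual $y=b_0\xi\ne0$. Each source contains at most one shock with first residual $y$. If there are two such shocks $\xi$ and $\xi'$, define their *depth* as the largest $k\le n-1$ with $h_k\xi=h_k\xi'$. Otherwise, the depth is $-1$.

Given $\mu$ with $\Sigma_\mu\le S$, let $S_k$ be the second moment of its restriction to depth $k$. Set
$$
\Theta_k:=S_kb_0^T(b_0S_kb_0^T)^\dagger,\qquad\Xi_k:=S_k-\Theta_kb_0S_k.
$$
For a shock of depth $k$, let the filter return $a_j\Theta_ky$ at ages $j\le k$. At ages $k<j<2n$, let it return the exact target, which is possible because either the shock has been identified or $a_j=0$. This filter is homogeneous, and its total error over these ages is the objective in (21).

We have $0\le\Xi_k\le S_k$ and $b_0\Xi_k=0$. To verify $h_k\Xi_k=0$, let $w=w^1+w^2$ lie in the range of $\Xi_k$, and hence in that of $S_k$. Then $w^1$ is a linear combination of depth-$k$ shocks from source 1. So, some $\tilde w^2$ in source 2 satisfies $h_k(w^1+\tilde w^2)=0$. Since $b_0w=0$, injectivity gives $\tilde w^2=w^2$, as required.

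To prove "$\ge$", take feasible matrices and fix $k$ with $\Xi_k\neq0$. Since $\Xi_k\le S_k$, we can write $\Xi_k=S_k^{1/2}OO^TS_k^{1/2}$, where $O^TO\le I$ and $S_k^{1/2}O$ has full column rank. Let $O_1,O_2$ be the row blocks of $O$. After a rotation on the right, we have
$$
O_1^TO_1=\mathrm{diag}(\theta_l),\qquad O_2^TO_2\le\mathrm{diag}(1-\theta_l).
$$
Write column $l$ of $S_k^{1/2}O$ as $\xi_l-\xi_l'$, with $\xi_l$ in source 1 and $\xi_l'$ in source 2. Then $h_k\xi_l=h_k\xi_l'$. By injectivity, both shocks are nonzero, so $0<\theta_l<1$.

Put mass $1/\theta_l$ at $\xi_l$ and mass $1/(1-\theta_l)$ at $\xi_l'$. The second moment is at most $S_k$, because $O_1\mathrm{diag}(\theta_l)^{-1/2}$ and $O_2\mathrm{diag}(1-\theta_l)^{-1/2}$ are contractions. At each age $j\le k$, any filter returns the same value $\hat z$ for both shocks, and
$$
\frac{|a_j\xi_l-\hat z|^2}{\theta_l}+\frac{|a_j\xi_l'-\hat z|^2}{1-\theta_l}\ge|a_j(\xi_l-\xi_l')|^2.
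$$
Summing over $l$, $j$, and $k$ proves (21). ∎

Some restriction of this kind is necessary. Shocks that remain hidden for different lengths of time can produce identical histories, and finding the most confusing mixture is a combinatorial problem.

**Theorem 4 (Hardness).** *Fix a rational $\alpha\in(0,1)$. It is NP-hard to compute $\bar J_\alpha$ to within a relative error that is inverse polynomial in $n$. This holds even if $p=1$, $D=I$, $F=0$, $\Sigma>0$, and $A$ is nilpotent.*

*Proof.* We reduce from 3-colorability, which is NP-complete [16]. Given a graph on $\nu\ge2$ vertices, form its Cartesian product with a triangle. The product has $m:=3\nu$ vertices and, say, $\eta$ edges. Its independent sets have size at most $\nu$, and those of size $\nu$ correspond to proper 3-colorings. If there is such a coloring, its three cyclic shifts partition the product into independent sets of size $\nu$. Give the two endpoints $i$ of each edge $e$ opposite signs $\sigma_{ie}\in\{\pm1\}$.

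*The plant.* For $\zeta=(\zeta_*,(\zeta_e))\in\mathbb R^{1+\eta}$, let $C_i\zeta$ be obtained by replacing $\zeta_e$ with $\sigma_{ie}\zeta_*$ for every edge $e\ni i$. The state $x$ consists of $\omega\in\mathbb R^m$ and registers $\zeta^{i,j}\in\mathbb R^{1+\eta}$ for $1\le j\le i\le m$. Put $Ox:=(\zeta_*^{i,1})_{i\le m}$ and $\zeta^{i,i+1}:=0$. The noise-free dynamics and the output are
$$
\zeta^{i,j}\leftarrow\zeta^{i,j+1},\qquad\omega\leftarrow u-Ox,\qquad Cx:=\sum_iC_i\zeta^{i,1}.
$$
The stage cost is $\beta\sum_{i,j}|\zeta^{i,j}|^2+2|\omega|^2+2|u|^2$, where $\beta:=\alpha/(1-\alpha)$.

Let $\tau:=1/(3\nu^2)$, and let $\Sigma$ be diagonal. In each *entry register* $\zeta^{i,i}$, the variance is $1+\tau$ for coordinate $*$ and $(1+1/\tau)\eta$ for the edge coordinates. All other variances equal $n^{-7}$.

Since $A$ is nilpotent, we may take $G=0$. Minimizing $2|u|^2+2|u-Ox|^2$ gives $H=4I$ and $K=O/2$. Hence, $a_k=OA^k$ and $b_k=CA^k$. The registers are uncontrolled, so $P\ge\beta\sum_ka_k^Ta_k$. The filter $\Lambda=0$ then shows that $V_{\rm lin}(S)\le\mathrm{tr}(PS)/\alpha$. Since $V_{\rm sh}(S)-\mathrm{tr}(PS)$ is nondecreasing in $S$, the choice $S=0$ is optimal in (8). Thus,
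$$
\alpha\bar J_\alpha=\mathrm{tr}(P\Sigma)+\Delta,\qquad\Delta:=\sup_{\Sigma_\mu\le\Sigma}\ \inf_{\phi\in\Phi}\int\sum_k|a_k\xi-\phi(h_k\xi)|^2\,d\mu.
$$
Here we used that mass can be added to $\mu$ until $\Sigma_\mu=\Sigma$.

*Colorable case.* For each of the three independent sets $\mathcal I$, define $y^{\mathcal I}$ by $y_*^{\mathcal I}:=1$ and $y_e^{\mathcal I}:=\sigma_{ie}$ if $e$ has an endpoint $i\in\mathcal I$. Its other coordinates are zero. For each $i\in\mathcal I$, put unit mass at the shock that loads $y^{\mathcal I}$ into $\zeta^{i,i}$. By the Cauchy–Schwarz inequality, $\Sigma_\mu\le\Sigma$. At age $i-1$, this shock has target $\mathbf e_i$ and history $(y^{\mathcal I},0,\dots)$. The history is the same for all $i\in\mathcal I$, so each set contributes an error of at least $\nu-1$. Hence, $\Delta\ge3(\nu-1)$.

*Non-colorable case.* Let $\mathrm{mm}(\cdot)$ denote the point closest to zero in the convex hull of its real arguments. Apply the following homogeneous filter to the newest residual $y$:
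$$
\phi_i(y):=\tfrac1{\nu-1}\,\mathrm{mm}\big(y_*,(\sigma_{ie}y_e)_{e\ni i}\big).
$$
The support of $\phi(y)$ is an independent set, so $|\phi(y)|^2\le y_*^2/(\nu-1)$. If $y=C_i\zeta$, then $\phi_i(y)=\zeta_*/(\nu-1)$, and
$$
|\zeta_*\mathbf e_i-\phi(y)|^2\le\big(1-\tfrac1{\nu-1}\big)\zeta_*^2.
$$
Different entry registers reach the output at different ages. So, these bounds add for a shock supported on the entry registers.

For general shocks, the error sequence is Lipschitz in $\xi$, with constant at most $1+m\sqrt{1+\eta}\le n$. The coordinates outside the entry registers have total variance at most $n^{-6}$. Minkowski's inequality gives
$$
\sqrt\Delta\le\sqrt{(1+\tau)\,3\nu\big(1-\tfrac1{\nu-1}\big)}+n^{-2}.
$$
The quantity under the root on the right is at most $3(\nu-1)-2/\nu$. Since $n\ge3\nu$, it follows that $\Delta\le3(\nu-1)-1/\nu$.

The two cases differ by at least $1/\nu$. The number $\mathrm{tr}(P\Sigma)$ is computable exactly in polynomial time, and $\bar J_\alpha$ is polynomially bounded. This proves the claim. ∎

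## VII. Numerical Example

Consider the integrator $A=B=C=1$ with $Q=1$ and $R=2$. The two sources are process noise and sensor noise, so $D=[1\ \ 0]$ and $F=[0\ \ 1]$. Then $P=2$ and $K^THK=1$. For variances $(\sigma_1,\sigma_2)$, Theorem 3 with $G=1$ gives
$$
V_{\rm lin}=2\sigma_1+\tfrac12\Big(\sqrt{\sigma_1^2+4\sigma_1\sigma_2}-\sigma_1\Big),\qquad V_{\rm sh}=2\sigma_1+\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}\le3\sigma_1.
$$

Let $\Sigma=\mathrm{diag}(1,j(j+1))$, so that $V_{\rm lin}(\Sigma)=j+2$. By (8),
$$
\bar J_\alpha\le\max_{0\le\sigma_1\le1}\Big(V_{\rm lin}\big(\sigma_1,j(j+1)\big)+\tfrac3\alpha(1-\sigma_1)\Big). \tag{22}
$$
The function being maximized is concave, and its derivative at $\sigma_1=1$ is $2+j^2/(2j+1)-3/\alpha$. For every $\alpha$, this is nonnegative when $j$ is large enough. In that case $\bar J_\alpha=V_{\rm lin}(\Sigma)$, which completes the proof of Theorem 2. The optimal worst-case CVaR rate then equals the Gaussian *expected* cost, while affine policies pay $1/\alpha$ times as much.

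For $j=9$, we obtain the following rates. The last entry uses (22) and the choice $S=0$ in (8).

| $\alpha$ | Best affine rate | Optimal rate $\bar J_\alpha$ |
|---|---|---|
| $1$ | $11$ | $11$ |
| $0.5$ | $22$ | $11$ |
| $0.05$ | $220$ | between $59.7$ and $60.4$ |

At $\alpha=0.5$, the exchanged problem of Remark 2 has a rate greater than $13.9$.

At the same level, nearly optimal certificates consist of a truncated Kalman filter and $\phi(\mathbf r_t)=\mathrm{mm}(r_t,r_t+r_{t-1})$. Indeed, $\mathcal E_\phi$ equals $3\xi^2$ for a process shock and zero for a sensor shock, while the Kalman filter gives $M=\mathrm{diag}(119/19,1/19)$. The filter $\phi$ estimates the state by the median of the last three measurements, corrected for the known inputs. So, the controller (10) uses the Kalman filter for ordinary residuals and a running median for very large ones.

## VIII. Concluding Remarks

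Under Assumption 1, we determined the long-run value of the distributionally robust CVaR-LQ problem with output feedback. The LQR gain remains appropriate, but the estimator must in general be nonlinear. The least favorable noise divides its covariance between a Gaussian part and rare shocks.

The results are asymptotic. The least favorable laws depend on the horizon, the guarantee in Lemma 3 improves only logarithmically in the threshold, and we do not solve the problem exactly for finite $N$. Sharp convergence rates, the extension to detectable plants, and approximation algorithms beyond the classes of Theorem 3 remain open.

## References

[1] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

[2] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

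[3] P. Whittle, "Risk-sensitive linear/quadratic/Gaussian control," *Adv. Appl. Probab.*, vol. 13, 1981.

[4] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking & Finance*, vol. 26, 2002.

[5] M. P. Chapman and L. Lessard, "Toward a scalable upper bound for a CVaR-LQ problem," arXiv:2103.02136, 2021.

[6] B. P. G. Van Parys, D. Kuhn, P. J. Goulart, and M. Morari, "Distributionally robust control of constrained stochastic systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[7] Y. Hu, S. Talebi, and N. Li, "Risk-sensitive affine control synthesis for stationary LTI systems," arXiv:2410.17581, 2024.

[8] M. Kishida, "Risk-aware control of discrete-time stochastic systems: Integrating Kalman filter and worst-case CVaR in control barrier functions," arXiv:2312.15638, 2023.

[9] S. Zymler, D. Kuhn, and B. Rustem, "Distributionally robust joint chance constraints with second-order moment information," *Math. Program.*, vol. 137, 2013.

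[10] F. Al Taha and E. Bitar, "Wasserstein distributionally robust risk-sensitive estimation via conditional value-at-risk," arXiv:2604.18546, 2026.

[11] A. S. Willsky and H. L. Jones, "A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[12] C. J. Masreliez and R. D. Martin, "Robust Bayesian estimation for the linear model and robustifying the Kalman filter," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[13] P. Ruckdeschel, "Optimally (distributional-)robust Kalman filtering," arXiv:1004.3393, 2010.

[14] S. Foss, D. Korshunov, and S. Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer, 2011.

[15] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[16] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, 1976.
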